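# Minimization principles for the linear response eigenvalue problem without definiteness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bai and Li showed that, for the linear response eigenvalue problem, trace minimization over a pair of subspaces is solved by the smallest nonnegative eigenvalues of a structure-preserving projection. They assumed that both coefficient matrices are positive semidefinite and that one is definite. Here we extend their theorem to arbitrary real symmetric matrices, with the trace replaced by the trace norm. The subspaces must satisfy a range condition, which is void when their cross product matrix is nonsingular and automatic in the semidefinite case. The infimum is the sum of the moduli of the eigenvalues retained by an explicit rule based on Jordan structure and sign characteristic. The same numbers are optimal for each projected eigenvalue modulus and for every unitarily invariant norm. We also determine exactly which nonsingular problems arise as projections of a given nonsingular problem with which they share no eigenvalue.

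**Key words.** eigenvalue, minimization principle, linear response, random phase approximation, sign characteristic, interlacing

**AMS subject classifications.** 15A18, 15A22, 15A42, 65F15

## 1. Introduction

This paper concerns the linear response (LR) eigenvalue problem

$$Hz\equiv\begin{bmatrix}0&K\\ M&0\end{bmatrix}\begin{bmatrix}y\\ x\end{bmatrix}=\lambda\begin{bmatrix}y\\ x\end{bmatrix},\tag{1.1}$$

where $K,M\in\mathbb R^{n\times n}$ are symmetric. The eigenvalues of $H$ are the square roots, with both signs, of those of $KM$. The usual assumption is that

$$K\text{ and }M\text{ are positive semidefinite, and at least one is definite.}\tag{1.2}$$

In the definite case, Thouless [24] characterized the smallest positive eigenvalue by a minimization principle. Bai and Li [1] extended it to sums of eigenvalues under (1.2). The main result of their second paper [2, Theorems 3.1 and A.1] is that, under (1.2), a pair of subspaces $\{\mathcal U,\mathcal V\}$ satisfies

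$$\frac12\inf_{\substack{\operatorname{span}(\hat U)\subseteq\mathcal U,\ \operatorname{span}(\hat V)\subseteq\mathcal V\\ \hat U^T\hat V=I_k}}\operatorname{trace}\big(\hat U^TK\hat U+\hat V^TM\hat V\big)=\sum_{j=1}^k\mu_j.\tag{1.3}$$

Here $\pm\mu_j$, with $0\le\mu_1\le\mu_2\le\cdots$, are the eigenvalues of a structure-preserving projection $H_{\rm SR}$ of $H$. Problems that violate (1.2) and have imaginary eigenvalues occur in applications, and were left for future work in [2, section 6].

The theory has since been extended to generalized LR problems [3], to positive semidefinite pencils [17] (following [14]), and to weighted traces [16]. There are counterparts for symplectic eigenvalues [5, 21], and error bounds for the $\mu_j$ [22, 25]. All of these results require semidefiniteness. Indeed, Liang and Li [16] showed that, apart from degenerate cases, their trace infimum is finite only for semidefinite pencils. For (1.3) with $\mathcal U=\mathcal V=\mathbb R^n$ the obstruction is easy to see. If the first column $x$ of $\hat U$ has $x^TKx<0$, then scaling it up and the first column of $\hat V$ down drives the trace to $-\infty$.

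For indefinite pencils, the closest results we know are due to Binding and Ye [7] and to Binding, Najman, and Ye [6]. They determined which individual real eigenvalues are given by sup-inf formulas. The idea that real eigenvalues of opposite types cancel comes from their work. Inertia was used to count real eigenvalues in [20]. These works do not determine what can be achieved for all eigenvalues of a structure-preserving projection at once.

We solve the latter problem. For all real symmetric $K$ and $M$, and for subspaces that satisfy the range condition (2.1), we prove

$$\frac12\inf_{\substack{\operatorname{span}(\hat U)\subseteq\mathcal U,\ \operatorname{span}(\hat V)\subseteq\mathcal V\\ \hat U^T\hat V=I_k}}\operatorname{trace}\big(|\hat U^TK\hat U|+|\hat V^TM\hat V|\big)=\sum_{j=1}^k\beta_j,\tag{1.4}$$

where $|A|=(A^2)^{1/2}$. Each $\beta_j$ is zero or the modulus of an eigenvalue of $H_{\rm SR}$, and is found by Algorithm 2.1. The matrix $H_{\rm SR}$ may be singular, may have imaginary or complex eigenvalues, and may have Jordan blocks of any size. Under (1.2), the range condition holds and (1.4) is exactly (1.3).

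More strongly, $\beta_j$ is the greatest lower bound for the $j$th eigenvalue modulus of a projection, and the $k$ bounds can be approached simultaneously. The main step is a construction of projections with prescribed eigenvalues and signs. It also gives a converse of the Cauchy-like interlacing inequalities without definiteness, for nonsingular problems with disjoint spectra.

Section 2 defines $H_{\rm SR}$ and the $\beta_j$. Section 3 proves the minimization principles, and section 4 treats interlacing. Examples and concluding remarks follow in sections 5 and 6. The construction is carried out in the appendix.

**Notation.** For real symmetric $A$, $i_+(A)$ and $i_-(A)$ count its positive and negative eigenvalues, and $\operatorname{sig}A=i_+(A)-i_-(A)$. A *sign* is a number $\pm1$. Eigenvalues are counted with algebraic multiplicity. One-sided limits are written $f(\pm0)$ and $f(\pm\infty)$, and $\operatorname{sign}f(\pm\infty)$ is the eventual sign of $f$.

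## 2. Structure-preserving projections

### 2.1. Projected pairs

Let $U$ and $V$ be basis matrices of $\mathcal U,\mathcal V\subseteq\mathbb R^n$, whose dimensions may differ. Let $r=\operatorname{rank}(U^TV)$ and $1\le k\le r$. Denote by $\mathscr P_k$ the set of pairs $(\hat K,\hat M)=(\hat U^TK\hat U,\hat V^TM\hat V)$ with $\hat U,\hat V$ as in (1.4). For a pair of symmetric $k\times k$ matrices we write

$$\hat H=\begin{bmatrix}0&\hat K\\ \hat M&0\end{bmatrix},$$

and denote its eigenvalues by $\pm\hat\mu_j$, where $|\hat\mu_1|\le\cdots\le|\hat\mu_k|$.

Choose the bases so that $U^TV=\left[\begin{smallmatrix}I_r&0\\0&0\end{smallmatrix}\right]$. Partition $U^TKU=[K_{ij}]$ and $V^TMV=[M_{ij}]$ into $2\times2$ block matrices with leading blocks of order $r$. We assume throughout that

$$\operatorname{span}(K_{12}^T)\subseteq\operatorname{span}(K_{22}),\qquad \operatorname{span}(M_{12}^T)\subseteq\operatorname{span}(M_{22}).\tag{2.1}$$

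This is void if $U^TV$ is nonsingular. It also holds if $K$ and $M$ are semidefinite, or if $K_{22}$ and $M_{22}$ are nonsingular. As in [2, (2.2) and (A.5)], set

$$H_{\rm SR}=\begin{bmatrix}0&K_{\rm SR}\\ M_{\rm SR}&0\end{bmatrix},\quad K_{\rm SR}=K_{11}-K_{12}K_{22}^\dagger K_{12}^T,\quad M_{\rm SR}=M_{11}-M_{12}M_{22}^\dagger M_{12}^T,$$

where $\dagger$ denotes the Moore–Penrose inverse.

It is convenient to work with *triples* $T=(K_T,M_T,W_T)$ of real matrices. Here $K_T$ and $M_T$ are symmetric of orders $n_1$ and $n_2$, and the triple represents the forms $x^TK_Tx$, $y^TM_Ty$, and $x^TW_Ty$. Two triples are *equivalent* if they differ by changes of basis in $x$ and in $y$. A *$k$-projection* of $T$ is a pair $(X^TK_TX,Y^TM_TY)$ with $X^TW_TY=I_k$. We identify a pair $(\hat K,\hat M)$ with the triple $\hat T=(\hat K,\hat M,I_k)$.

By (2.1), block elimination removes $K_{12}$ and $M_{12}$ without changing $U^TV$. The null spaces of $K_{22}$ and $M_{22}$ contribute to none of the three forms and can be dropped. Hence $\mathscr P_k$ is the set of $k$-projections of

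$$T=\left(K_{\rm SR}\oplus E,\ M_{\rm SR}\oplus G,\ \begin{bmatrix}I_r&0\\0&0\end{bmatrix}\right),\tag{2.2}$$

where the diagonal matrices $E$ and $G$ list the signs of the nonzero eigenvalues of $K_{22}$ and $M_{22}$. Put

$$d_1=n_1-k,\qquad d_2=n_2-k,\qquad d=d_1+d_2.$$

If $U^TV$ is nonsingular, then $E$ and $G$ are empty and $d=2(r-k)$.

A triple is *regular* if it is equivalent to one of the form (2.2) with $K_{\rm SR}$ and $M_{\rm SR}$ nonsingular. Equivalently, $K_T$, $M_T$, and their respective restrictions to $\ker W_T^T$ and $\ker W_T$ are all nonsingular.

### 2.2. Blocks and signs

For $\omega\ne0$ define

$$Q_T(\omega)=\begin{bmatrix}K_T&W_T\\ W_T^T&\omega^{-1}M_T\end{bmatrix},$$

and for real $\omega$ let $\sigma_T(\omega)=\operatorname{sig}Q_T(\omega)$. For the triple (2.2),

$$\sigma_T(\pm\infty)=\operatorname{trace}E\pm\operatorname{trace}G,\tag{2.3}$$

since $\left[\begin{smallmatrix}K_{\rm SR}&I\\ I&0\end{smallmatrix}\right]$ is nonsingular with signature zero. If $T$ is regular, taking a Schur complement gives

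$$\sigma_T(\pm0)=\operatorname{sig}K_T\pm\operatorname{sig}M_T.\tag{2.4}$$

By the *eigenvalues of $T$* we mean the nonzero eigenvalues of $K_{\rm SR}M_{\rm SR}$. Block elimination shows that these are the points where $Q_T$ is singular, and that the partial multiplicities of $Q_T$ there are the sizes of the Jordan blocks of $K_{\rm SR}M_{\rm SR}$.

Near a point $a\neq0$ we always use the coordinate

$$t=1-\omega/a.$$

For real $a$, the side $t>0$ is the one facing the origin. We write $Q\cong Q'$ if $Q'=R^TQR$ with $R$ analytic and invertible near $a$, and real when $a$ is real. For real $a$,

$$Q_T\cong\operatorname{diag}(\epsilon_it^{e_i}),\qquad \epsilon_i=\pm1,\quad e_i\ge0,$$

and the pairs $(e_i,\epsilon_i)$ are unique up to order; see [18]. Existence follows from Rellich's analytic diagonalization. For uniqueness, the signs attached to an exponent $e$ give the inertia of the form $\lim_{t\to0}t^{-e}u^TQ_Tu$ on the analytic vectors $u$ with $Q_Tu=O(t^e)$.

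A term with $e\ge1$ is a *block* $(a,e,\epsilon)$ of $T$, of length $e$ and sign $\epsilon$. At a nonreal $a$ there is one block for each Jordan block, and **signs at nonreal points are always ignored**. If $a$ is real and simple and $M_{\rm SR}K_{\rm SR}x=ax$, the choice $u=(x,-K_{\rm SR}x)$ gives

$$\epsilon=\operatorname{sign}(x^TK_{\rm SR}x).\tag{2.5}$$

For regular $T$, a Schur complement shows that the blocks are those of the pencil $K_{\rm SR}-\omega M_{\rm SR}^{-1}$. Let $J_e(a)$ be the upper triangular Jordan block and $P_e$ the reversed identity. By the canonical form for real symmetric pencils [15], this pencil is congruent to a direct sum with the following summands:

- one summand $\eta P_e(J_e(a)-\omega I)$, $\eta=\pm1$, for each real block;
- one real summand for each conjugate pair of blocks, representing the form $\operatorname{Re}\big(u^TP_e(J_e(a)-\omega I)u\big)$ on $\mathbb C^e=\mathbb R^{2e}$.

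Reversing $\eta$ reverses the sign of the block. A congruence $X$ of the pencil corresponds to the change of bases $(X,X^{-T})$. Hence *two regular pairs with the same blocks are equivalent*.

### 2.3. Retained eigenvalues

A *selection* $S$ at an eigenvalue $a$ of $T$ is a list of $d$ pairs $(e,\epsilon)$. If there are at least $d$ blocks at $a$, it consists of $d$ longest ones, with ties broken arbitrarily. Otherwise it consists of all blocks at $a$, completed by pairs $(0,\epsilon)$ with arbitrary signs.

Let $m_0(a)$ be the total length of the blocks left out, which does not depend on $S$. For real $a$ put

$$\operatorname{in}(S)=\sum_{(e,\epsilon)\in S}\epsilon,\qquad \operatorname{out}(S)=\sum_{(e,\epsilon)\in S}(-1)^e\epsilon.$$

Selections at $a$ can differ only in the signs attached to one particular length. Therefore the values $\operatorname{out}(S)$ fill an interval of $d+2\mathbb Z$, and

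$$|\operatorname{in}(S)-\operatorname{in}(S')|=|\operatorname{out}(S)-\operatorname{out}(S')|.\tag{2.6}$$

**Algorithm 2.1.** *Given the triple (2.2) and $k$, this algorithm returns $\beta_1,\dots,\beta_k$.*

1. *For each nonreal eigenvalue $a$ of $T$, set $m(a)=m_0(a)$.*
2. *Treat the half-lines $\pm\omega>0$ separately. Start a counter at $s=\operatorname{trace}E\pm\operatorname{trace}G$, and visit the eigenvalues $a$ on that half-line in order of decreasing modulus. At each one, choose a selection $S_a$ that minimizes $|\operatorname{out}(S_a)-s|$, and set*
$$m(a)=m_0(a)+\tfrac12|\operatorname{out}(S_a)-s|,\qquad\text{then}\quad s\leftarrow\operatorname{in}(S_a).$$
3. *For each $a$, list the number $\sqrt{|a|}$ exactly $m(a)$ times. Add zeros to reach length $k$, and sort the list as $\beta_1\le\cdots\le\beta_k$.*

The counter stays in $\{-d,-d+2,\dots,d\}$. The minimizing value $\operatorname{out}(S_a)$ is unique, so by (2.6) the output does not depend on the choices made. We shall see that $\sum_am(a)\le k$, so step 3 is well defined.

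*Remark 2.1.* Suppose that $d>0$ and the eigenvalues of $T$ are simple. Then all nonreal ones are discarded. A real one, with sign $\epsilon$ given by (2.5), is retained exactly when $s=\epsilon d$. Otherwise it is discarded and $s$ moves to $s+2\epsilon$. Thus an eigenvalue is retained when it would push the counter out of $[-d,d]$.

## 3. Best approximations by a pair of subspaces

We first bound the eigenvalues of projections from below, and then show that the bounds can be approached. In subsections 3.1 and 3.2, $T$ is regular. Subsection 3.3 removes this assumption.

### 3.1. Lower bounds

Let $Q$ be a symmetric analytic matrix function with $\det Q\not\equiv0$. Let $z\ne0$ be a constant real vector, $Z$ a basis matrix of $z^\perp$, and $F=z^TQ^{-1}z$. The cofactor formula gives

$$\det(Z^TQZ)=\kappa F\det Q\quad\text{for a constant }\kappa>0.\tag{3.1}$$

**Lemma 3.1.** *Let $e\ge0$. If $t^eQ^{-1}$ is analytic at $t=0$ and $t^eF\to c\neq0$, then $Q\cong Z^TQZ\oplus ct^e$.*

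*Proof.* The vector $w=t^eQ^{-1}z$ is analytic and $z^Tw\to c$, so $[Z,w]$ is invertible near $0$. Moreover $Z^TQw=0$ and $w^TQw=ct^e(1+O(t))$. Divide $w$ by the square root of the last factor. ∎

In particular, $\operatorname{sig}(Z^TQZ)=\operatorname{sig}Q-\operatorname{sign}F$ at real points where $Q$ is nonsingular and $F\ne0$.

Call a $k$-projection $\hat T$ *generic* if it is regular and, at every eigenvalue $a$ of $T$, there is a selection $S$ with

$$Q_T\cong Q_{\hat T}\oplus\operatorname{diag}(\epsilon t^e)_{(e,\epsilon)\in S}.\tag{3.2}$$

Then $a$ has multiplicity $m_0(a)$ for $\hat T$. The next lemma parallels the known fact that generic low rank perturbations destroy the longest Jordan blocks [11]; see [9] for structured pencils.

**Lemma 3.2.** *Every $k$-projection of a regular triple is a limit of generic ones.*

*Proof.* Let the projection be given by $X$ and $Y$. Their ranges are defined by $d_1$ independent equations $b^Tx=0$ and $d_2$ independent equations $b^Ty=0$. We impose these one at a time, perturbing each slightly.

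Suppose that the current triple $T'=(K',M',W')$ has $K'$ and $M'$ nonsingular, and that the next equation is $b^Tx=0$. Then

$$Q_{T'}\cong C\oplus\omega^{-1}M',\qquad C=K'-\omega W'M'^{-1}W'^T,$$

and $z=(b,0)$ gives $F=b^TC^{-1}b$. At an eigenvalue $a$ of $T$, let $e\ge0$ be the largest partial multiplicity of $Q_{T'}$. Then $t^eC^{-1}$ tends to a nonzero symmetric matrix $\Gamma_a$.

After an arbitrarily small real perturbation of $b$, we have $b^TK'^{-1}b\ne0$ and $b^T\Gamma_ab\ne0$ for all of the finitely many $a$. By (3.1), the restriction of $K'$ is nonsingular. By Lemma 3.1, a term of largest exponent splits off at each $a$. An equation in $y$ is handled in the same way, using $C=\omega^{-1}M'-W'^TK'^{-1}W'$ and requiring $b^TM'^{-1}b\neq0$.

After $d$ steps, the terms split off at each $a$ form a selection. The resulting subspaces have bases $X'$ and $Y'$ as close to $X$ and $Y$ as we wish. Replacing $Y'$ by $Y'(X'^TW_TY')^{-1}$ restores the constraint. ∎

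For real $\omega\neq0$, consider the closed ray $\{\theta\omega:\theta\ge1\}$. Let $N(\omega)$ be the number of eigenvalues of $\hat K\hat M$ on it. Let $N_0(\omega)$ be the sum of $m(a)$ over the eigenvalues $a$ of $T$ on it, and let $s(\omega)$ be the counter after these have been visited.

**Lemma 3.3.** *Let $\hat T$ be generic and $\hat\Delta=\sigma_T-\sigma_{\hat T}$. If the real number $\omega\ne0$ is an eigenvalue of neither triple, then*

$$\phi(\omega)=N(\omega)-N_0(\omega)-\tfrac12|\hat\Delta(\omega)-s(\omega)|$$

*is a nonnegative even integer.*

*Proof.* By (2.3), $\phi=0$ for large $|\omega|$. Move $\omega$ toward $0$.

Suppose that we cross an eigenvalue of $\hat T$, of multiplicity $g$, that is not an eigenvalue of $T$. Then $N$ grows by $g$, and each block of odd length changes $\hat\Delta$ by $\pm2$. The number of such blocks is at most $g$ and has the parity of $g$. So $\phi$ grows by a nonnegative even integer.

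Suppose that we cross an eigenvalue $a$ of $T$, with $S$ as in (3.2). Then $\hat\Delta$ changes from $\operatorname{out}(S)$ to $\operatorname{in}(S)$. Let $s$ be the counter before the crossing. Since $\operatorname{out}(S_a)$ is the point nearest to $s$ in an interval containing $\operatorname{out}(S)$, (2.6) gives

$$|\operatorname{out}(S)-s|=|\operatorname{in}(S)-\operatorname{in}(S_a)|+|\operatorname{out}(S_a)-s|.$$

Thus $\frac12|\hat\Delta-s|$ drops by $m(a)-m_0(a)$. Meanwhile $N$ grows by $m_0(a)$ and $N_0$ by $m(a)$. So $\phi$ is unchanged. ∎

A lower bound on the number of eigenvalues in a closed set persists under limits. Lemmas 3.2 and 3.3 therefore show that every $k$-projection satisfies

$$\begin{aligned}&N(\omega)\ge N_0(\omega)\quad\text{for all real }\omega\ne0,\\ &\text{each nonreal eigenvalue }a\text{ of }T\text{ has multiplicity at least }m(a)\text{ for }\hat K\hat M.\end{aligned}\tag{3.3}$$

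Consequently, for each $\tau>0$, at least $\sum_{|a|\ge\tau}m(a)$ eigenvalues of $\hat K\hat M$ have modulus $\tau$ or more. This gives $\sum_a m(a)\le k$ and

$$|\hat\mu_j|\ge\beta_j\qquad(1\le j\le k).\tag{3.4}$$

### 3.2. Approaching the bounds

A *pattern* for $T$ consists of a finite set $\Omega\subset\mathbb C\setminus\{0\}$, closed under conjugation, and a list $\mathcal L_a$ of $d$ monomials $\epsilon t^j$, $j\in\mathbb Z$, for each $a\in\Omega$. Conjugate points have the same exponents, and we require the following.

- **(P1)** The blocks $(a,-j,\epsilon)$ given by the monomials with $j<0$ form a submultiset of the blocks of $T$.
- **(P2)** The exponents of all the monomials add up to $k-r$.
- **(P3)** There is a locally constant function $\Delta$ on $\mathbb R\setminus(\Omega\cup\{0\})$ that equals, on both sides of each real $a\in\Omega$, the sum of the signs of the values of the monomials in $\mathcal L_a$. It satisfies $\Delta(\pm\infty)=\sigma_T(\pm\infty)$ and $\Delta(\pm0)=\gamma_1\pm\gamma_2$, where $\gamma_i$ is a sum of $d_i$ signs.

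**Lemma 3.4.** *Given a pattern for a regular triple $T$, there is a regular $k$-projection whose blocks are obtained from those of $T$ by deleting the blocks in (P1) and adding a block $(a,j,-\epsilon)$ for each monomial with $j>0$.*

The proof is in the appendix. We use the lemma to find projections for which all the $|\hat\mu_j|$ are arbitrarily close to the $\beta_j$. If $d=0$, then $T$ itself will do, so let $d>0$.

Fix one generic projection, with $\hat\Delta$ and $\phi$ as in Lemma 3.3. Restriction cannot increase $i_+$ or $i_-$. Hence $\gamma_1=\operatorname{sig}K_T-\operatorname{sig}\hat K$ is a sum of $d_1$ signs, and $\gamma_2=\operatorname{sig}M_T-\operatorname{sig}\hat M$ is a sum of $d_2$ signs. By (2.4), $\hat\Delta(\pm0)=\gamma_1\pm\gamma_2$.

At each eigenvalue $a$ of $T$ take $\mathcal L_a=(\epsilon t^{-e})_{(e,\epsilon)\in S_a}$, using any selection if $a$ is nonreal. Then (P1) holds. Define $\Delta$ on each half-line by starting from $\sigma_T(\pm\infty)$ and moving inward as follows.

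1. Just before reaching an eigenvalue $a$, let $\Delta$ pass from the current counter value to $\operatorname{out}(S_a)$ by $m(a)-m_0(a)$ jumps of size $2$.
2. At $a$, let it change to $\operatorname{in}(S_a)$, the new counter value.
3. Just before reaching $0$, let it pass from $s(\pm0)$ to $\hat\Delta(\pm0)$ by $\frac12|\hat\Delta(\pm0)-s(\pm0)|$ jumps of size $2$.

Place the jumps in items 1 and 3 at distinct new points. All values of $\Delta$ lie in $\{-d,-d+2,\dots,d\}$. So each such jump is described by a list with one monomial $\pm t$ and $d-1$ constant signs. With these lists (P3) holds.

The exponents chosen so far add up to

$$-r+\sum_am(a)+\frac12\sum_\pm|\hat\Delta(\pm0)-s(\pm0)|=(k-r)-\big[\phi(+0)+\phi(-0)+g\big].$$

Here $g$ is the number of nonreal eigenvalues of the fixed generic projection that are not eigenvalues of $T$. The bracket is nonnegative and even by Lemma 3.3. Add that many new nonreal points near $0$, in conjugate pairs, each with the list $(t,1,\dots,1)$. Now (P2) holds too.

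Lemma 3.4 yields a projection for which $\hat K\hat M$ has $m_0(a)$ eigenvalues at each $a$, another $m(a)-m_0(a)$ arbitrarily near $a$, and all remaining eigenvalues arbitrarily near $0$. This is the required projection.

### 3.3. The minimization principles

The next lemma is a structured form of a theorem of Mirsky [19]. Its proof is the minimal vector argument of Kempf and Ness [13].

**Lemma 3.5.** *Every pair $(\hat K,\hat M)$ of real symmetric matrices is equivalent to pairs for which the singular values of $\hat H$ are arbitrarily close to the moduli of its eigenvalues.*

*Proof.* The equivalent pairs are $(R^T\hat KR,R^{-1}\hat MR^{-T})$ with $R$ nonsingular. The closure of this set is invariant under equivalence, and the spectrum of $\hat H$ is constant on it. Choose $(K_*,M_*)$ in the closure minimizing $\|K_*\|_F^2+\|M_*\|_F^2$.

Differentiating along $R=I+\tau C$ gives $\operatorname{trace}\big(C(K_*^2-M_*^2)\big)=0$ for all symmetric $C$. Thus $K_*^2=M_*^2$, which says that $\left[\begin{smallmatrix}0&K_*\\ M_*&0\end{smallmatrix}\right]$ is normal. ∎

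Now let $K_{\rm SR}$ and $M_{\rm SR}$ be arbitrary. After an equivalence, $C=M_{\rm SR}K_{\rm SR}$ is the direct sum of a nilpotent matrix of order $n_0$ and a nonsingular matrix. These have disjoint spectra. The identities $K_{\rm SR}C=C^TK_{\rm SR}$ and $CM_{\rm SR}=M_{\rm SR}C^T$ therefore force $K_{\rm SR}$ and $M_{\rm SR}$ to be block diagonal. Hence

$$T=(K_0,M_0,I_{n_0})\oplus T_1,$$

with $K_0M_0$ nilpotent and $T_1$ regular.

For the lower bounds, replace $K_0$ and $M_0$ by $K_0+\tau I$ and $M_0+\tau I$. The triple is regular for small $\tau>0$. Its new eigenvalues tend to $0$ with $\tau$, so Algorithm 2.1 gives the same $m(a)$ for the old ones. Fix $X$ and $Y$ and let $\tau\to0$. This proves (3.3), and hence (3.4), for $T$.

To approach the bounds, suppose first that $n_0<k$. Apply subsection 3.2 to $T_1$ with $k-n_0$ in place of $k$, which leaves $d$ and every $m(a)$ unchanged. Then append $(K_0,M_0)$ as a direct summand.

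If $n_0\ge k$, Lemma 3.5 gives arbitrarily small pairs equivalent to $(K_0,M_0)$. Their leading $k\times k$ submatrices are $k$-projections of $T$. So all $\beta_j$ vanish by (3.4), and the bounds are again approached.

We have arrived at our main result.

**Theorem 3.6.** *Let $K,M\in\mathbb R^{n\times n}$ be symmetric, let $\{\mathcal U,\mathcal V\}$ satisfy (2.1), and let $1\le k\le\operatorname{rank}(U^TV)$. Let $\beta_1,\dots,\beta_k$ be given by Algorithm 2.1.*

1. *Every pair in $\mathscr P_k$ satisfies $|\hat\mu_j|\ge\beta_j$ for $1\le j\le k$.*
2. *There is a sequence in $\mathscr P_k$ along which both the eigenvalue moduli and the singular values of $\hat H$ tend to $\beta_1,\beta_1,\dots,\beta_k,\beta_k$.*
3. *For every unitarily invariant norm,*
$$\inf_{\mathscr P_k}\|\hat H\|=\|\operatorname{diag}(\beta_1,\beta_1,\dots,\beta_k,\beta_k)\|.$$
*In particular, (1.4) holds.*

*Proof.* Item 1 and the eigenvalue part of item 2 were proved above. The set $\mathscr P_k$ is invariant under equivalence, so Lemma 3.5 completes item 2.

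The eigenvalue moduli of a matrix are weakly majorized by its singular values (Weyl), and unitarily invariant norms respect weak majorization (Fan); see [4]. So item 1 gives the lower bound in item 3, and item 2 gives equality. The trace norm of $\hat H$ is $\operatorname{trace}(|\hat K|+|\hat M|)$. ∎

Since $\beta_j=\inf_{\mathscr P_k}|\hat\mu_j|$, the $\beta_j$ do not depend on the bases. They also keep the variational property of the semidefinite theory.

**Corollary 3.7.** *For fixed $k$ and pairs of subspaces satisfying (2.1), enlarging $\mathcal U$ and $\mathcal V$ cannot increase any $\beta_j$. In particular, each $\beta_j$ is an upper bound for the corresponding number computed from $H$ itself.*

**Corollary 3.8.**

1. *If $K$ and $M$ are positive semidefinite, then $\beta_j=\mu_j$ for $1\le j\le k$, and (1.4) reduces to (1.3).*
2. *Let $M$ be positive definite, $K$ symmetric, and $U^TV$ nonsingular of order $r$. Write the nonzero eigenvalues of $H_{\rm SR}$ as $\pm\xi_j$ and $\pm\mathrm i\nu_j$, where $0<\xi_1\le\cdots\le\xi_p$ and $0<\nu_1\le\cdots\le\nu_q$. Then, with empty sums equal to zero, both sides of (1.4) equal*
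$$\sum_{j=1}^{p-(r-k)}\xi_j+\sum_{j=1}^{q-(r-k)}\nu_j.$$

*Proof.* In both cases the pencil of the regular summand $T_1$ is congruent to a diagonal pencil with entries $a-\omega=at$. So all blocks have length one and sign $\epsilon=\operatorname{sign}a$. At an eigenvalue of multiplicity $g$, the algorithm gives

$$m(a)=\tfrac12\max\{\epsilon s+2g-d,0\},\qquad \epsilon s\leftarrow\min\{\epsilon s+2g,d\}.$$

Starting from $s_0$, it thus discards the $\frac12(d-\epsilon s_0)$ eigenvalues of largest modulus on the half-line, or all of them if there are fewer. It retains the rest. In item 1, all eigenvalues of $T$ are positive and $s_0=n_1+n_2-2r$. In item 2, $s_0=0$ and $d=2(r-k)$. In both cases $\frac12(d-\epsilon s_0)=r-k$. ∎

## 4. Interlacing inequalities and their converse

Lemma 3.4 also identifies projections that are far from optimal.

**Theorem 4.1.** *Assume the conditions of Theorem 3.6, let $T$ be the triple (2.2), and suppose that $H_{\rm SR}$ is nonsingular. Let $\hat K,\hat M\in\mathbb R^{k\times k}$ be symmetric, with $\hat H$ nonsingular and sharing no eigenvalue with $H_{\rm SR}$. Then $(\hat K,\hat M)\in\mathscr P_k$ if and only if the following hold:*

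1. *$i_\pm(\hat K)\le i_\pm(U^TKU)$ and $i_\pm(\hat M)\le i_\pm(V^TMV)$;*
2. *$0\le i_\pm(Q_T(\omega))-i_\pm(Q_{\hat T}(\omega))\le d$ for all real $\omega\ne0$;*
3. *every nonreal eigenvalue of $K_{\rm SR}M_{\rm SR}$ or of $\hat K\hat M$ has geometric multiplicity at most $d$.*

*Proof.* Restricting a real symmetric form to a hyperplane lowers each of $i_+$ and $i_-$ by $0$ or $1$. For real or complex symmetric forms, it changes the nullity by at most $1$. Since the spectra are disjoint, this proves necessity.

For sufficiency, we build a pattern with $\Delta=\sigma_T-\sigma_{\hat T}$, taking for $\Omega$ the eigenvalues of both triples. Let $a\in\Omega$ carry $g$ blocks. If $a$ is real, let $p_\pm$ be the differences in item 2 at $\omega=a$.

If $a$ is a real eigenvalue of $T$, then $p_++p_-=d-g$. List $\epsilon t^{-e}$ for each block $(a,e,\epsilon)$, together with $p_\pm$ constants $\pm1$.

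If $a$ is a real eigenvalue of $\hat T$, then $p_++p_-=d+g$. Since $p_\pm\le d$, we have $p_\pm\ge g$. List $-\epsilon t^e$ for each block, together with $p_\pm-g$ constants $\pm1$.

In both cases the list has $d$ members whose signs add up to $\Delta$ on either side of $a$. At nonreal points use the exponents $-e$ and $e$ in the same way, and complete the lists by constants, as item 3 permits.

Condition (P1) is clear, and the exponents add up to $k-r$. The rest of (P3) follows from (2.3), (2.4), and item 1. Lemma 3.4 gives a regular projection with the same blocks as $\hat T$. It is therefore equivalent to $\hat T$. ∎

*Remark 4.1.* Let $\mathcal U=\mathcal V=\mathbb R^n$. If all four matrices are positive definite, then for $\omega>0$, $i_-(Q_T(\omega))$ counts the $\mu_j^2$ below $\omega$. Item 2 becomes $\mu_j\le\hat\mu_j\le\mu_{j+2(n-k)}$, with $\mu_j=\infty$ for $j>n$, as in [2, Theorem A.3]. In this case the converse also follows from Thompson's theorem on singular values of submatrices [23], applied to $K^{-1/2}M^{-1/2}$. The contribution of Theorem 4.1 is the indefinite case.

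*Remark 4.2.* Again let $\mathcal U=\mathcal V=\mathbb R^n$, and suppose that $K$ and $M$ each have at least $2k$ positive eigenvalues. For $\omega<0$ we have $2k\le i_\pm(Q_T(\omega))\le 2n-2k=d$, so item 2 holds automatically there. The imaginary eigenvalues of $H$ then impose no interlacing constraint on projections.

## 5. Examples

In both examples $\mathcal U=\mathcal V=\mathbb R^n$, so $H_{\rm SR}=H$.

*Example 5.1.* Let $n=3$ and $k=2$, so $d=2$. For $K=M=\operatorname{diag}(-1,2,3)$, the eigenvalues $9,4,1$ of $KM$ have signs $+,+,-$. Only $4$ is retained, and the value of (1.4) is $2$. It is attained by

$$\hat U=\hat V=\begin{bmatrix}0&\sqrt3/2\\ 1&0\\ 0&1/2\end{bmatrix}.$$

For $K=M=\operatorname{diag}(1,2,-3)$, the spectrum of $H$ and the inertias of $K$ and $M$ are the same as before. The signs are now $-,+,+$, and the counter takes the values $-2,0,2$. Nothing is retained, so the infimum is $0$. Indeed,

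$$\hat U=\begin{bmatrix}0&\sqrt3/\tau\\ \tau/2&0\\ 0&1/\tau\end{bmatrix},\qquad \hat V=\begin{bmatrix}1/\tau&3\sqrt3\,\tau/8\\ 2/\tau&0\\ -\sqrt3/\tau&-\tau/8\end{bmatrix}$$

give $\hat U^T\hat V=I_2$, $\hat K=\operatorname{diag}(\tau^2/2,0)$, and $\hat M=\operatorname{diag}(0,3\tau^2/8)$. The infimum is not attained, because $x^TKx$ does not vanish identically on any plane.

*Example 5.2.* Let $K=M=\operatorname{diag}(1,2,-3,4,5,\dots,n)$ and $4\le k<n$. The eigenvalues $n^2,\dots,(k+1)^2$ raise the counter to $d$, and $k^2,\dots,4^2$ are retained. The eigenvalue $3^2$ lowers the counter, $2^2$ restores it, and $1$ is retained. Hence

$$(\beta_1,\dots,\beta_k)=(0,0,1,4,5,\dots,k).$$

The infimum in (1.3) is $-\infty$, whereas (1.4) equals $k(k+1)/2-5$.

## 6. Concluding remarks

Under the range condition (2.1), the best approximation theorem of Bai and Li extends to all real symmetric $K$ and $M$ once the trace is read as the trace norm. The smallest eigenvalues are replaced by those retained in Algorithm 2.1, and these are optimal both individually and in every unitarily invariant norm.

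We have not treated singular or rectangular $U^TV$ for which (2.1) fails. Theorem 4.1, unlike Theorem 3.6, excludes zero and common eigenvalues. Finally, the principle does not locate the discarded eigenvalues. By Corollary 3.8, these include all imaginary eigenvalues of $H$ when $M$ is positive definite and $K$ has at most $n-k$ negative eigenvalues.

## Appendix. Projections with prescribed blocks

This appendix proves Lemma 3.4. We restrict to one hyperplane at a time and find each hyperplane from a partial fraction expansion, following the classical approach to the converse of Cauchy's theorem [10]. A single bordering step with one negative square is analyzed in [12]. Distributing signature jumps among scalar functions has an analogue in knot theory [8].

A real rational function $F$ is of *type 1* if $F(0)$ is finite and nonzero. It is of *type 2* if $F/\omega$ is of type 1. Suppose that $F\sim ct^j$ at $a\ne0$, with $\epsilon=\operatorname{sign}c$ if $a$ is real. We say that $F$ *removes* the block $(a,-j,\epsilon)$ if $j<0$, and *creates* the block $(a,j,-\epsilon)$ if $j>0$.

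Let $\delta(F)$ be the number of poles minus the number of zeros in $\mathbb C\setminus\{0\}$, counted with multiplicity. At infinity, $F$ behaves like a multiple of $\omega^{-\delta(F)}$ for type 1, and of $\omega^{1-\delta(F)}$ for type 2.

**Lemma A.1.** *Let $T$ be a regular triple of the form (2.2). Let $F$ be of type 1 and remove only blocks of $T$. Suppose that either $\delta(F)=1$, or $\delta(F)=0$ and $\operatorname{sign}F(+\infty)$ is a diagonal entry of $E$. Then restricting $x$ to a suitable hyperplane gives a regular triple $T'$ with*

$$\operatorname{rank}W_{T'}=r-\delta(F),\qquad \sigma_{T'}(\pm\infty)=\sigma_T(\pm\infty)-\operatorname{sign}F(\pm\infty).$$

*Its blocks are those of $T$, less those removed by $F$, together with those created by $F$. The same holds for type 2, with $G$ and $y$ in place of $E$ and $x$.*

*Proof.* Let $F$ be of type 1. Split off the canonical summands for the removed blocks and, if $\delta(F)=0$, one entry of $E$ with the required sign. The remaining summands will not be changed. So we may assume that $T$ has exactly one block at each pole of $F$ and no other blocks, that $G$ is empty, and that $E$ has order $1-\delta(F)$.

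*Choice of the hyperplane.* We seek $b=(b_1,b_2)$ such that, with $z=(b,0)$,

$$z^TQ_T^{-1}z=b_1^T(K_{\rm SR}-\omega M_{\rm SR}^{-1})^{-1}b_1+b_2^TEb_2=F.\tag{A.1}$$

The last term supplies $F(\infty)$. For a canonical summand and a vector $v$, put $u=\omega-a$ and $p(u)=\sum_{i=1}^ev_iu^{i-1}$. Then

$$v^T\big[\eta P_e(J_e(a)-\omega I)\big]^{-1}v=-\eta\sum_{j=0}^{e-1}\frac{v^TJ_e(0)^jP_ev}{u^{j+1}}$$

is the principal part of $-\eta\,p(u)^2/u^e$.

For real $a$, square roots of power series thus give every principal part of order $e$ whose leading coefficient has one fixed sign. By Lemma 3.1, that sign, read in the coordinate $t$, is the sign of the block. This is the sign that $F$ requires. For a conjugate pair, $v$ is complex and the real summand contributes the real part of the same expression. So any conjugate pair of principal parts of order $e$ can be obtained. This proves that (A.1) has a solution. Restrict $x$ to $b^Tx=0$.

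*Regularity and rank.* Since $b^TK_T^{-1}b=F(0)\ne0$, the matrix $K_{T'}$ is nonsingular. Also $M_{T'}=M_T$. If $\delta(F)=0$, then $b_2\ne0$, and $W_{T'}$ is square and nonsingular. If $\delta(F)=1$, then $W_{T'}$ has full row rank, its kernel is spanned by $b_1$, and

$$b_1^TM_{\rm SR}b_1=-\lim_{\omega\to\infty}\omega F(\omega)\ne0.$$

In both cases $T'$ is regular and has the stated rank. The signature formula follows from Lemma 3.1 with $e=0$.

*Blocks.* At a pole of $F$, Lemma 3.1 splits off the only block, so $T'$ has none there. At any other $a\ne0$, $Q_T(a)$ is nonsingular and $Q_{T'}(a)$ has nullity at most one. By (3.1), $T'$ has one block of length $j$ at each zero of $F$ of order $j$, and no other blocks.

Let such a zero $a$ be real, with $F\sim ct^j$. The vector $Q_T(a)^{-1}z$ is isotropic for $Q_T(a)$, and $z^\perp$ is its orthogonal complement with respect to this form. Hence $\sigma_{T'}(a)=\sigma_T(a)$. For small $t>0$ we have $\sigma_{T'}=\sigma_T(a)-\operatorname{sign}c$. So the new block has sign $-\operatorname{sign}c$.

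For type 2, apply the result to $F/\omega$ and the triple $(M_T,K_T,W_T^T)$, whose matrix function is congruent to $\omega Q_T$. Both substitutions multiply signs at a real point $\omega$ by $\operatorname{sign}\omega$. ∎

**Lemma A.2.** *Let $T$ be regular and $1\le k\le r$. Let $F_1,\dots,F_d$ consist of $d_1$ functions of type 1 and $d_2$ of type 2. Suppose that the blocks they remove together form a submultiset of the blocks of $T$, and that*

$$\sum_i\delta(F_i)=r-k,\qquad\sum_i\operatorname{sign}F_i(\pm\infty)=\sigma_T(\pm\infty).\tag{A.2}$$

*Then $T$ has a regular $k$-projection whose blocks are those of $T$, less all removed blocks, together with all created blocks.*

*Proof.* We use induction on $d$, with $T$ in the form (2.2). If $d=0$, then $n_1=n_2=r=k$, and we take $T$ itself.

Let $d>0$. A *transfer* replaces $(F_1,F_i)$, $i\ne1$, by $(F_1h,F_i/h)$. We allow two kinds.

- A *nonreal transfer* uses $h=(1-\omega/a)(1-\omega/\bar a)$, where $a$ is nonreal and differs from all eigenvalues, zeros, and poles present. It lowers $\delta(F_1)$ by $2$ and changes no signs.
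- A *real transfer* is allowed at an end of the real axis where $F_1$ and $F_i$ have opposite signs. It uses $h=1-\omega/a$, with $a$ on that half-line beyond all eigenvalues, zeros, and poles present. It lowers $\delta(F_1)$ by $1$ and exchanges the two signs at that end.

Transfers preserve the types, the identities (A.2), and the blocks previously removed or created. The blocks newly created by $F_1$ are exactly those newly removed by $F_i$. For a real transfer, this is where the opposite signs are used.

It suffices to arrange, by renumbering and transfers, that $F_1$ satisfies the hypotheses of Lemma A.1 and $\delta(F_1)\le r-k$. The resulting triple $T'$ and $F_2,\dots,F_d$ then satisfy the induction hypothesis, and the blocks introduced by transfers cancel. There are three cases.

1. *$r>k$.* Renumber so that $\delta(F_1)\ge1$. Since $|\sigma_T(+\infty)|\le n_1+n_2-2r<d$, both signs occur among the $F_i$ at $+\infty$. Make one real transfer if $\delta(F_1)$ is even. Then make nonreal transfers until $\delta(F_1)=1$.

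2. *$r=k$ and some $\delta(F_i)\ne0$.* Then $d\ge2$, and we may assume $\delta(F_1)\ge1$. Now $E$ and $G$ have orders $d_1$ and $d_2$. By (2.3) and (A.2), the signs of the $F_i$ at $\pm\infty$ are a rearrangement of the diagonal of $E\oplus(\pm G)$.

   If $F_1$ is of type 1, pick a diagonal entry $\eta$ of $E$ and aim for the signs $(\eta,\eta)$ at $(+\infty,-\infty)$. If it is of type 2, pick a diagonal entry $\eta$ of $G$ and aim for $(\eta,-\eta)$. Each target sign is held by some $F_i$ at that end, so a wrong sign of $F_1$ can be corrected by a real transfer. The number of wrong signs is at most $2$ and has the parity of $\delta(F_1)$. Hence it does not exceed $\delta(F_1)$. Correct the wrong signs, and then make nonreal transfers until $\delta(F_1)=0$.

3. *$r=k$ and all $\delta(F_i)=0$.* Functions of type 1 have equal signs at the two ends, and those of type 2 have opposite signs. By (2.3) and (A.2), the signs at $+\infty$ of the two types add up to $\operatorname{trace}E$ and $\operatorname{trace}G$, respectively. They are therefore the diagonal entries of $E$ and $G$, and $F_1$ needs no change. ∎

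*Proof of Lemma 3.4.* Start with $d_1$ functions $\pm1$ whose signs add up to $\gamma_1$, and $d_2$ functions $\pm\omega$ whose coefficients add up to $\gamma_2$. Then $\sum_i\operatorname{sign}F_i=\Delta$ on both sides of $0$.

Move outward along each half-line. On reaching $a\in\Omega$, the signs of the $F_i$ and the coefficients $\epsilon$ in $\mathcal L_a$ are two lists of $d$ signs with the same sum. Match each $F_i$ with a monomial $\epsilon t^j$ of the same sign, and multiply $F_i$ by $(1-\omega/a)^j$. This factor is positive on the side of $a$ containing $0$, so earlier signs are unaffected. By (P3), the identity $\sum_i\operatorname{sign}F_i=\Delta$ now extends past $a$.

For each conjugate pair in $\Omega$, match the monomials to the functions arbitrarily and multiply by $[(1-\omega/a)(1-\omega/\bar a)]^j$. These factors are positive on $\mathbb R$.

The resulting functions remove and create exactly the blocks specified by the pattern. Conditions (P2) and (P3) give (A.2), so Lemma A.2 applies. ∎

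## References

[1] Z. Bai and R.-C. Li, *Minimization principles for the linear response eigenvalue problem I: Theory*, SIAM J. Matrix Anal. Appl., 33 (2012), pp. 1075–1100.

[2] Z. Bai and R.-C. Li, *Minimization principles for the linear response eigenvalue problem II: Computation*, SIAM J. Matrix Anal. Appl., 34 (2013), pp. 392–416.

[3] Z. Bai and R.-C. Li, *Minimization principles and computation for the generalized linear response eigenvalue problem*, BIT, 54 (2014), pp. 31–54.

[4] R. Bhatia, *Matrix Analysis*, Springer, New York, 1997.

[5] R. Bhatia and T. Jain, *On symplectic eigenvalues of positive definite matrices*, J. Math. Phys., 56 (2015), 112201.

[6] P. Binding, B. Najman, and Q. Ye, *A variational principle for eigenvalues of pencils of Hermitian matrices*, Integral Equations Operator Theory, 35 (1999), pp. 398–422.

[7] P. Binding and Q. Ye, *Variational principles for indefinite eigenvalue problems*, Linear Algebra Appl., 218 (1995), pp. 251–262.

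[8] M. Borodzik and S. Friedl, *The unknotting number and classical invariants II*, Glasg. Math. J., 56 (2014), pp. 657–680.

[9] F. De Terán, C. Mehl, and V. Mehrmann, *Low rank perturbation of regular matrix pencils with symmetry structures*, arXiv:1902.00444, 2019.

[10] K. Fan and G. Pall, *Imbedding conditions for Hermitian and normal matrices*, Canad. J. Math., 9 (1957), pp. 298–304.

[11] L. Hörmander and A. Melin, *A remark on perturbations of compact operators*, Math. Scand., 75 (1994), pp. 255–262.

[12] D. B. Janse van Rensburg, A. C. M. Ran, and M. van Straaten, *An interlacing result for Hermitian matrices in Minkowski space*, arXiv:2212.00319, 2022.

[13] G. Kempf and L. Ness, *The length of vectors in representation spaces*, in Algebraic Geometry, Lecture Notes in Math. 732, Springer, Berlin, 1979, pp. 233–243.

[14] J. Kovač-Striko and K. Veselić, *Trace minimization and definiteness of symmetric pencils*, Linear Algebra Appl., 216 (1995), pp. 139–158.

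[15] P. Lancaster and L. Rodman, *Canonical forms for Hermitian matrix pairs under strict equivalence and congruence*, SIAM Rev., 47 (2005), pp. 407–443.

[16] X. Liang and R.-C. Li, *On generalizing trace minimization principles, II*, arXiv:2303.13092, 2023.

[17] X. Liang, R.-C. Li, and Z. Bai, *Trace minimization principles for positive semi-definite pencils*, Linear Algebra Appl., 438 (2013), pp. 3085–3106.

[18] V. Mehrmann, V. Noferini, F. Tisseur, and H. Xu, *On the sign characteristics of Hermitian matrix polynomials*, Linear Algebra Appl., 511 (2016), pp. 328–364.

[19] L. Mirsky, *On the minimization of matrix norms*, Amer. Math. Monthly, 65 (1958), pp. 106–107.

[20] Y. Nakatsukasa and V. Noferini, *Inertia laws and localization of real eigenvalues for generalized indefinite eigenvalue problems*, arXiv:1711.00495, 2017.

[21] N. T. Son and T. Stykel, *Symplectic eigenvalues of positive-semidefinite matrices and the trace minimization theorem*, arXiv:2208.05291, 2022.

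[22] Z. Teng and H.-X. Zhong, *Rayleigh–Ritz majorization error bounds for the linear response eigenvalue problem*, Open Math., 17 (2019), doi:10.1515/math-2019-0052.

[23] R. C. Thompson, *Principal submatrices IX: Interlacing inequalities for singular values of submatrices*, Linear Algebra Appl., 5 (1972), pp. 1–12.

[24] D. J. Thouless, *Vibrational states of nuclei in the random phase approximation*, Nuclear Phys., 22 (1961), pp. 78–95.

[25] L.-H. Zhang, J. Xue, and R.-C. Li, *Rayleigh–Ritz approximation for the linear response eigenvalue problem*, SIAM J. Matrix Anal. Appl., 35 (2014), pp. 765–782.
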